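# The Exact Exponent of Gaussian Mean Estimation under Realizable Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the realizable $\varepsilon$-contamination model, each draw from $\mathcal N(\mu,I_d)$ is deleted with a probability that is at most $\varepsilon$ and may depend on its value. Let $\delta$ be the target error and put $\gamma=\delta^{-1}\log\frac1{1-\varepsilon}$. Diakonikolas, Kane and Pittas showed that efficient Statistical Query (SQ) algorithms need tolerance $d^{-\widetilde\Omega(\varepsilon^2/\delta^2)}$. We determine the exponent exactly. It is governed by an integer $k^*(\varepsilon,\delta)$, which equals $\gamma^2/8+O(\gamma^{2/3})$ for fixed $\varepsilon$ and small $\delta$. For every $\delta$ and every $\varepsilon$ outside a discrete set, tolerance $\widetilde\Theta(d^{-k^*/2})$ is necessary and sufficient with polynomially many queries. We also give a spectral algorithm that uses $\widetilde O(d^{\max(1,k^*/2)})$ samples and runs in time polynomial in the sample size, together with a matching low-degree lower bound.

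## 1 Introduction

Whether an observation is recorded often depends on its value. Methods that assume data to be missing completely at random are then biased. If the dependence is unrestricted, however, even the mean is not identifiable. Ma, Verchand, Berrett, Wang and Samworth [MVB+24] proposed a model between these extremes, which we state for Gaussian data.

**Definition 1.1 (Realizable $\varepsilon$-contamination).** An adversary fixes a measurable function $w:\mathbb R^d\to[1-\varepsilon,1]$. An observation is produced by drawing $X\sim\mathcal N(\mu,I_d)$, revealing it with probability $w(X)$, and reporting $\perp$ otherwise. The *visible law* is the law of $X$ given that it is revealed.

Throughout, $\varepsilon\in(0,1)$, $\delta>0$, and
$$L=\log\frac1{1-\varepsilon},\qquad \gamma=\frac L\delta .$$
*Estimation* asks for $\widehat\mu$ with $\|\widehat\mu-\mu\|<\delta$. *Testing* asks whether $\mu=0$ or $\|\mu\|=\delta$. An algorithm must succeed with probability $2/3$ for every $w$.

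For constant $\varepsilon$, about $d\,e^{\Theta(1/\delta^2)}$ samples are necessary and sufficient for estimation [MVB+24, VPHK26]. Efficient algorithms appear to need far more. For $\delta\ll\varepsilon$ and large $d$, Diakonikolas, Kane and Pittas [DKP26] proved that an SQ algorithm needs either $2^{d^{\Omega(1)}}$ queries or tolerance
$$d^{-m/16},\qquad m=\Theta\!\left(\frac{(\varepsilon/\delta)^2}{\log(\varepsilon/\delta)}\right).\tag{1}$$
They also gave an estimator with $n=(\gamma^2d)^{O(\gamma^2)}/\varepsilon^2$ samples and running time $\exp(e^{\widetilde O(\gamma^2)}/\varepsilon^2)\,\mathrm{poly}(n,d)$. Concurrently, Verchand, Pensia, Haque and Kuditipudi [VPHK26] gave a sum-of-squares estimator with $d^{O(1/\delta^2)}$ samples for small constant $\varepsilon$, and nearly matching lower bounds. Later work treats partially observed vectors [CKK26] and memory-bounded testing in a related model [Mem26]. These results give the order of growth of the exponent of $d$, and leave the following question.

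> *For a given contamination rate and accuracy, which power of the dimension does an efficient algorithm need?*

### 1.1 Our Results

The answer depends on a single integer.

**Definition 1.2 (Critical degree).** Let $k^*=k^*(\varepsilon,\delta)$ be the least $k\ge1$ such that no visible law of $\mathcal N(\delta,1)$ has the same first $k$ moments as $\mathcal N(0,1)$.

**Theorem 1.3 (Value of the critical degree).** For all $\varepsilon\in(0,1)$ and $\delta>0$, with an absolute implied constant,
$$k^*=\frac{\gamma^2}{8}+O\big(1+\gamma^{2/3}+L\big).$$

**SQ model basics.** An SQ algorithm [Kea98] adaptively submits functions $f:\mathbb R^d\cup\{\perp\}\to[-1,1]$. For each one it receives an arbitrary number within $\tau$ of the expectation of $f$ on an observation. The parameter $\tau$ is the tolerance.

**Theorem 1.4 (Tight SQ bounds).** Let $d\ge4$. In (a) and (b), suppose that an algorithm solves testing or estimation with $q$ queries of tolerance $\tau$.

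**(a)** Let $\eta\in(0,1)$, $\delta\le1$ and $\gamma\ge24/\eta$. For an absolute constant $C$ and every integer $1\le k\le(1-\eta)\gamma^2/8$,
$$\tau\le\varepsilon\left(\frac{C(k/\eta^2+\log q)}{d}\right)^{k/2}.$$

**(b)** Fix $\delta>0$, and fix $\varepsilon$ outside a discrete set that depends on $\delta$. For all large $d$,
$$\tau\le C_{\varepsilon,\delta}\left(\frac{\log(2q)}{d}\right)^{k^*/2}.$$

**(c)** Conversely, fix any $\varepsilon,\delta$ and any a priori bound on $\|\mu\|$. Both problems can be solved in polynomial time with $O(d^{k^*})$ queries of tolerance $d^{-k^*/2}/\mathrm{polylog}(d)$.

If $\delta=o(\varepsilon)$ and both $\gamma$ and $\log q$ are $d^{o(1)}$, part (a) gives
$$\tau\le\varepsilon\, d^{-(1/16-o(1))\gamma^2}.$$
Compared with (1), this removes the logarithm and replaces $\varepsilon$ by $\log\frac1{1-\varepsilon}$, which is unbounded as $\varepsilon\to1$. The constant $1/16$ is optimal by (c) and Theorem 1.3. Parts (b) and (c) give the exact exponent at a fixed accuracy.

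Our second result concerns algorithms that see the samples.

**Theorem 1.5 (Algorithmic result).** For every fixed $\varepsilon$ and $\delta$, estimation and testing can be solved in polynomial time with $O_{\varepsilon,\delta}\big(d^{\max(1,k^*/2)}\log^2(2d)\big)$ observations.

Moreover, for all $\varepsilon,\delta,d$ and $\eta\in(0,1/2]$, both can be solved in time $\mathrm{poly}(n)$ with
$$n=\frac1{\varepsilon^2}\left(\frac{e^{O(k+L)}}{\eta^4}\,d^{k/2}\log^2(2d)+e^{O((k+L)^2/\eta^2)}\right)\tag{2}$$
observations. Here $k=(1+O(\eta))\gamma^2/8+O(1+\gamma^{2/3}+L)$, and all constants are absolute.

Theorem C.1 shows that low-degree tests need $d^{k^*/2}$ observations, up to a factor depending on their degree and on $\varepsilon,\delta$. When $\delta=o(\varepsilon)$ and $\gamma^2=o(\log d)$, letting $\eta\to0$ slowly turns (2) into $\varepsilon^{-2}d^{(1/16+o(1))\gamma^2}$. The doubly exponential factor in the running time of [DKP26] does not appear.

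Tolerance $\tau$ is usually read as a requirement of $1/\tau^2$ samples. For $k^*\ge2$, that reading overstates the cost of this problem quadratically. A gap of this kind is known for tensor PCA [DH21].

### 1.2 Our Techniques

**Moment matching.** The construction of [DKP26] matches the Gaussian density on an interval and then repairs the moments. We instead use linear programming duality, as [DKPZ21] did for agnostic learning. The dual problem asks how far apart the positive and negative parts of $p(x)e^{-x^2/2}$ can lie when $\deg p\le k$. A range inequality of Mhaskar–Saff type [MS85, LL01] essentially confines both parts to $[-\sqrt{2k},\sqrt{2k}]$. An explicit difference of two squares places them at opposite ends. The threshold is therefore $2\delta\sqrt{2k}\approx L$.

**SQ lower bound.** The hidden-direction construction of [DKS17] loses a factor of two in the exponent, because queries can exploit $\|x\|$. Joshi, Koubbi, Misiakiewicz and Srebro [JKMS25] identified this role of the norm in single-index models. Using spherical harmonics, they obtained stronger bounds on $q/\tau^2$ when the norm is withheld; see also [LM26]. In our problem the norm is observed. We show that the adversary can make it uninformative with a negligible part of its deletion budget.

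**Algorithmic result.** As in [DKP26] and [CCKL25], we use Hermite tensors to find a subspace whose dimension does not depend on $d$. The optimal dual polynomial shows that degree $k^*$ suffices. To save a square root in the sample size, we estimate only the Gram matrix of the flattened tensors, an idea from [DLB25, JKMS25]. Inside the subspace, we replace exhaustive search with an iteration that computes one eigenvector per step.

## 2 Preliminaries

**Basic notation.** We write $\mathbb E_\mu$ for expectation under $\mathcal N(\mu,I)$, $\phi$ for the standard normal density, and $h_j$ for the orthonormal Hermite polynomials. We put $p_\pm=\max(\pm p,0)$. For matrices, $\|\cdot\|$ is the operator norm. The letter $C$ denotes a large absolute constant that may change from line to line. Running times count arithmetic operations, with eigendecomposition as a polynomial-time primitive.

Let $\mathcal Q_L(\mu)$ be the set of visible laws of $\mathcal N(\mu,I)$. We use $\frac12\min(1,L)\le\varepsilon\le L\le\varepsilon e^L$, and we set
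$$r_0=2\sqrt{\varepsilon L},\qquad \kappa=3\varepsilon e^{3L}.$$

**Fact 2.1 (Hypercontractivity [O'D14, Bec92]).** Let $F$ be a polynomial map of degree at most $k$ into a Euclidean space, and let $r\ge2$. Then $(\mathbb E_0\|F\|^r)^{1/r}\le(r-1)^{k/2}(\mathbb E_0\|F\|^2)^{1/2}$. The same inequality holds for a spherical harmonic of degree $k$ under the uniform measure on the sphere.

**Fact 2.2 (Funk–Hecke [DX13, Ch. 1]).** Let $d\ge4$ and let $\omega$ be uniform on $S^{d-1}$. The dimension $N_j$ of the space of degree-$j$ harmonics is nondecreasing in $j$, and $N_j\ge\binom{d+j-2}{j}\ge(d/(2j))^j$. If $\mathbb E K(\omega_1)^2<\infty$, the integral operator with kernel $K(\langle v,\omega\rangle)$ acts on this space as the scalar $\lambda_j=\mathbb E[K(\omega_1)P_j(\omega_1)]$, where $P_j$ is a polynomial of degree $j$. Moreover, $\sum_jN_j\lambda_j^2=\mathbb EK(\omega_1)^2$.

**Lemma 2.3.** Let $Q\in\mathcal Q_L(\mu)$.

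1. The image of $Q$ under an orthogonal projection $\Pi$ belongs to $\mathcal Q_L(\Pi\mu)$ on the range of $\Pi$.
2. $\|\mathbb E_Qx-\mu\|\le\sqrt{2\varepsilon L}$.
3. If $\|\mu\|\le r_0$, then $\chi^2(Q\,\|\,\mathcal N(0,I))\le\kappa^2$.

*Proof.* For item 1, replace $w$ by its conditional expectation given $\Pi X$.

For item 2, let $P=\mathcal N(\mu,I)$. Since $Q\ge(1-\varepsilon)P$, their total variation distance is at most $\varepsilon$. Hence
$$\mathrm{KL}(Q\|P)\le \mathrm{KL}(Q\|P)+\mathrm{KL}(P\|Q)=\int\log w\,d(Q-P)\le\varepsilon L .$$
With $b=\mathbb E_Qx-\mu$, the entropy inequality gives $\|b\|^2=\mathbb E_Q\langle b,x-\mu\rangle\le\mathrm{KL}(Q\|P)+\|b\|^2/2$.

For item 3, the density of $Q$ with respect to $\mathcal N(0,I)$ is $(w/Z)\ell$, where $Z=\mathbb E_\mu w$ and $\ell=e^{\langle\mu,x\rangle-\|\mu\|^2/2}$. We have $|w/Z-1|\le\varepsilon e^L$, so
$$\|(w/Z)\ell-1\|_2\le\varepsilon e^L\|\ell\|_2+\|\ell-1\|_2\le(\varepsilon e^L+\|\mu\|)e^{\|\mu\|^2/2}\le\kappa.\qquad\blacksquare$$

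## 3 Sharp Moment Matching: Proof of Theorem 1.3

Call a probability density $\sigma$ on $\mathbb R$ *admissible* if it is even and $\sigma/\phi$ is nonincreasing on $[0,\infty)$. Under such a density, $|x|$ is stochastically smaller than under $\phi$. Thus $1\le\mathbb E_\sigma e^{\lambda x}\le e^{\lambda^2/2}$.

For $k\ge1$, let $\mathcal P_k^\sigma$ be the set of polynomials of degree at most $k$ with $\mathbb E_\sigma p=0$ and $\mathbb E_\sigma p^2=1$. For $\rho\ge0$ define
$$\Lambda_k^\sigma(\rho)=\max_{p\in\mathcal P_k^\sigma}\ \log\frac{\mathbb E_\sigma[p_+e^{\rho x}]}{\mathbb E_\sigma[p_-e^{\rho x}]}.$$
By compactness, the maximum is attained and is continuous in $\rho$. It is nondecreasing in $k$. We put $\mathcal P_0^\sigma=\emptyset$, $\Lambda_0^\sigma=0$ and $\Lambda_k=\Lambda_k^\phi$.

**Proposition 3.1 (Moment matching).** Let $\sigma$ be admissible and let $a=\sqrt{2k+4}$.

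**(a)** For $L'\ge0$, we have $\Lambda_k^\sigma(\rho)\le L'$ if and only if some $w:\mathbb R\to[e^{-L'},1]$ satisfies $\mathbb E_\sigma[we^{\rho x}p]=0$ for all $p\in\mathcal P_k^\sigma$.

**(b)** $\Lambda_k^\sigma(\rho)\le\rho\big(2a+3a^{-1/3}+\rho^2/(6a)\big)$.

**(c)** $\Lambda_k(\rho)\ge\rho\big(\sqrt{8k}-45k^{-1/6}-32\rho\big)$ for $k\ge1$.

**(d)** $\Lambda_k$ is nondecreasing in $\rho$.

We first deduce the theorem.

*Proof of Theorem 1.3.* A visible law of $\mathcal N(\rho,1)$ has density proportional to $we^{\rho x}\phi$. Part (a) therefore gives
$$k^*=\min\{k:\Lambda_k(\delta)>L\}.\tag{3}$$

Suppose $k\ge1$ and $\Lambda_k(\delta)\le L$. The first moment can then be matched, so $\delta^2\le2L$ by Lemma 2.3. Part (c) gives $\sqrt{8k}\le\gamma+45k^{-1/6}+32\delta$. Either $8k\le\gamma^2$, or $\gamma k^{-1/6}=O(\gamma^{2/3})$. In the second case, squaring and using $\gamma\delta=L$ gives $8k\le\gamma^2+O(1+\gamma^{2/3}+L)$. This proves the upper bound on $k^*$.

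For the lower bound, put $T=2(1+\gamma^{2/3}+L)$. If $\gamma^2<16T$, then $k^*\ge\gamma^2/8-2T$ trivially. Otherwise take $k=\lfloor\gamma^2/8-T\rfloor$. Then $a\ge\gamma/3$ and $\delta^2=L^2/\gamma^2\le L$, so
$$2a\le\sqrt{\gamma^2-8T+16}\le\gamma-\frac{8(\gamma^{2/3}+L)}\gamma,\qquad 3a^{-1/3}+\frac{\delta^2}{6a}\le\frac{5\gamma^{2/3}+L}\gamma .$$
By (b), $\Lambda_k(\delta)\le L$. Hence $k^*\ge k+1>\gamma^2/8-T$. $\blacksquare$

### 3.1 Proof of Proposition 3.1

We need two lemmas. The first is a weighted form of the classical range inequality, for which we include a short proof.

**Lemma 3.2.** Let $\deg p\le k$ and $a=\sqrt{2k+4}$. Put $I(x)=\int_a^{|x|}\sqrt{y^2-a^2}\,dy$ for $|x|>a$, and $I(x)=0$ otherwise. For admissible $\sigma$,
$$\int_{|x|>a}|p|\,e^{I}\sigma\le\int_{|x|\le a}|p|\,\sigma .$$

*Proof.* The ratio $\sigma/\phi$ is at most its value at $a$ on the left-hand domain, and at least that value on the right-hand domain. So we may assume $\sigma=\phi$. Consider the entire function
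$$G(\zeta)=\frac a2(1-\zeta^2)\,\zeta^k\,p\!\left(\frac a2(\zeta+\zeta^{-1})\right)e^{-a^2(1+\zeta^2)/4}.$$
For $\zeta=e^{i\theta}$ and $x=a\cos\theta$, we have $|G(\zeta)|=a|\sin\theta|\,|p(x)|e^{-x^2/2}$. For $\zeta=\pm e^{-u}$ and $x=\pm a\cosh u$ with $u>0$, we have
$$|G(\zeta)|\,|d\zeta|=|p(x)|e^{-x^2/2}\exp\!\Big(\frac{a^2}4\sinh2u-(k+2)u\Big)|dx| .$$
The last exponent equals $\frac{a^2}4(\sinh 2u-2u)=I(x)$. The claim is now the Fejér–Riesz inequality $\int_{-1}^1|G(\zeta)|\,d\zeta\le\frac12\int_0^{2\pi}|G(e^{i\theta})|\,d\theta$ [Dur70, Thm. 3.13]. $\blacksquare$

The second lemma is also used by the algorithm.

**Lemma 3.3.** For $m\ge1$ and $s\ge0$, let $B_m(s)$ be the maximum of $\mathbb E_sf^2/\mathbb E_0f^2$ over nonzero univariate polynomials of degree at most $m$. Then
$$\log B_m(s)\ge2s\sqrt m-20sm^{-1/6}-8s^2 .$$

*Proof.* Put $\lambda_0=s\sqrt m$. The right side equals $2\lambda_0(1-10m^{-2/3}-4\lambda_0/m)$. Since $B_m\ge1$, we may assume it is positive. Let $W=\lceil5(m^{1/3}+\sqrt{\lambda_0})\rceil$, so that $W+\lambda_0\le9m^{1/3}+4\lambda_0<m$. Set
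$$m'=m-W-\lambda_0,\qquad\lambda=s\sqrt{m'},\qquad r_1=\lfloor\lambda\rfloor .$$

Let $b\in\ell^2(\mathbb Z)$ be the unit vector with $b_{m-W+j}\propto\sin\frac{\pi j}{W+1}$ for $1\le j\le W$, and with all other entries zero. It is nonnegative, and $\sum_j(b_{j+1}-b_j)^2=2-2\cos\frac\pi{W+1}\le\pi^2/W^2$. By the triangle inequality, for every integer $r$,
$$\sum_jb_jb_{j+r}=1-\tfrac12\sum_j(b_{j+r}-b_j)^2\ge1-5r^2/W^2 .$$

Take $f=\sum_jb_jh_j$ and $g=\sum_ib_{i+r_1}h_i$. Both have unit norm, and $g$ involves only indices $i\ge m'$. Since $h_j'=\sqrt j\,h_{j-1}$, Taylor's formula gives, for $r\ge0$,
$$\mathbb E_0[h_i(x)h_{i+r}(x+s)]=\frac{s^r}{r!}\sqrt{\frac{(i+r)!}{i!}}\ge\frac{(s\sqrt i)^r}{r!}.$$
For $r<0$ this expectation vanishes. If $P$ is Poisson with mean $\lambda$, then $\mathbb E(P-r_1)^2\le2\lambda$. Therefore
$$\sqrt{B_m(s)}\ge\mathbb E_0[g(x)f(x+s)]\ge e^\lambda\Big(1-\frac{5\,\mathbb E(P-r_1)^2}{W^2}\Big)\ge e^\lambda\Big(1-\frac{10\lambda}{W^2}\Big).$$
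As $10\lambda/W^2\le\frac12$ and $20/W^2\le m^{-2/3}$, the last expression is at least $e^{\lambda(1-m^{-2/3})}$. To finish, use $\lambda\ge\lambda_0(1-9m^{-2/3}-4\lambda_0/m)$. $\blacksquare$

*Proof of Proposition 3.1.* The case $k=0$ is trivial, so let $k\ge1$.

(a) As $w$ varies, the functionals $p\mapsto\mathbb E_\sigma[we^{\rho x}p]$ on the span of $\mathcal P_k^\sigma$ form a convex set. This set is compact by weak-$*$ compactness. By separation, it contains zero exactly when every $p\in\mathcal P_k^\sigma$ satisfies
$$\min_w\mathbb E_\sigma[we^{\rho x}p]=e^{-L'}\mathbb E_\sigma[p_+e^{\rho x}]-\mathbb E_\sigma[p_-e^{\rho x}]\le0 .$$

(b) Fix $p\in\mathcal P_k^\sigma$. Let $\nu_\pm$ be the probability measures proportional to $p_\pm\sigma$. Both have normalizing constant $\frac12\mathbb E_\sigma|p|$, so Lemma 3.2 gives $\mathbb E_{\nu_\pm}e^I\le3$.

Put $y=(|x|-a)_+$. Then $I\ge\frac23\sqrt{2a}\,y^{3/2}$, and maximizing over $y$ shows that $\lambda y\le I+\lambda^3/(6a)$ for $\lambda>0$. Thus
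$$\frac1\lambda\log\mathbb E_{\nu_\pm}e^{\lambda y}\le\frac{\log3}\lambda+\frac{\lambda^2}{6a}.\tag{4}$$
The left side is nondecreasing in $\lambda$ and is at least $\mathbb E_{\nu_\pm}y$. By Jensen's inequality,
$$\log\frac{\mathbb E_{\nu_+}e^{\rho x}}{\mathbb E_{\nu_-}e^{\rho x}}\le2\rho a+\log\mathbb E_{\nu_+}e^{\rho y}+\rho\,\mathbb E_{\nu_-}y .$$
Apply (4) with $\lambda=\max(\rho,a^{1/3})$ to the second term and with $\lambda=a^{1/3}$ to the third. The claim follows because $2(\log3+\frac16)<3$.

(c) Let $m=\lceil k/2\rceil$. By translation, there is $f$ of degree at most $m$ with $\mathbb E_\rho f^2/\mathbb E_{-\rho}f^2=B_m(2\rho)$. The polynomial $f(x)^2-f(-x)^2$ is odd and has degree at most $2m-1\le k$. Take $w$ from (a) with $L'=\Lambda_k(\rho)$. Then
$$e^{-L'}\mathbb E_\rho f^2\le\mathbb E_\rho[wf(x)^2]=\mathbb E_\rho[wf(-x)^2]\le\mathbb E_{-\rho}f^2 .$$
So $\Lambda_k(\rho)\ge\log B_m(2\rho)$, and Lemma 3.3 applies.

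(d) Suppose $A\in\mathcal Q_{L'}(\rho)$ matches $k$ moments, and let $\theta\in[0,1]$. Project $A\otimes\mathcal N(0,1)$ onto the direction $(\theta,\sqrt{1-\theta^2})$. The result matches $k$ moments, and it lies in $\mathcal Q_{L'}(\theta\rho)$ by Lemma 2.3. Now use (a). $\blacksquare$

## 4 Statistical Query Lower Bound: Proof of Theorem 1.4

Let $\sigma_d$ be the density of $\sqrt{d-3}\,\omega_1$, where $\omega$ is uniform on $S^{d-1}$. It is proportional to $(1-t^2/(d-3))_+^{(d-3)/2}$. Differentiating $\log(\sigma_d/\phi)$ shows that it is admissible.

**Proposition 4.1.** Let $d\ge4$, $k\ge1$ and $s>0$ satisfy $\Lambda_{k-1}^{\sigma_d}(\delta)\le L-2s\delta$. Put $\kappa_0=(\varepsilon+2\delta)e^{\delta^2}$. Every algorithm that solves testing or estimation with $q$ queries has
$$\tau\le\kappa_0\left(\frac{C(k+k^2/s^2+\log q)}d\right)^{k/2}.$$

We first derive parts (a) and (b) of the theorem. Part (c) is proved in Appendix B.

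For (a), Proposition 3.1(b) with $\delta\le1$ gives
$$\Lambda_{k-1}^{\sigma_d}(\delta)/\delta\le\sqrt{8k}+6\le(1-\eta/4)\gamma .$$
We may thus take $s=\eta\gamma/8$, for which $k^2/s^2\le8k/\eta^2$. Also $\delta\le\min(1,L)\le2\varepsilon$, so $\kappa_0=O(\varepsilon)$.

For (b), exclude those $\varepsilon$ for which $L=\Lambda_j(\delta)$ for some $j$. They form a discrete set, because $\Lambda_j(\delta)\to\infty$. By (3), we then have $\Lambda_{k^*-1}(\delta)<L$. The densities $\sigma_d$ converge pointwise to $\phi$ and are bounded by $C\phi$. Normalize maximizers for $\Lambda_j^{\sigma_d}(\delta)$ to have unit coefficient vectors, and pass to convergent subsequences. Dominated convergence gives $\limsup_d\Lambda_j^{\sigma_d}(\delta)\le\Lambda_j(\delta)$. Hence Proposition 4.1 applies for large $d$ with $k=k^*$ and a fixed $s>0$.

### 4.1 Proof of Proposition 4.1

Proposition 3.1(a) and a rescaling give $u:\mathbb R\to[e^{-L+s\delta},e^{-s\delta}]$ with the following property. If
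$$F(t)=u(t)e^{\delta t-\delta^2/2},\qquad K=F-\mathbb E_{\sigma_d}F,$$
then $K$ is orthogonal in $L^2(\sigma_d)$ to all polynomials of degree less than $k$. Under any admissible density, $\|e^{\delta t}-1\|_2\le\sqrt2\,\delta e^{\delta^2}$. Consequently,
$$\|K\|_2\le\|(u-1)e^{\delta t}\|_2+\|e^{\delta t}-1\|_2\le\kappa_0 .$$

For a unit vector $v$, define
$$t_v(x)=\frac{\sqrt{d-3}\,\langle v,x\rangle}{\|x\|},\qquad U=t_v(x)-\langle v,x\rangle,\qquad w_v(x)=\begin{cases}u(t_v)e^{\delta U},&|U|\le s,\\ u(t_v),&|U|>s.\end{cases}$$
Then $w_v$ takes values in $[1-\varepsilon,1]$. Let $D_v$ be the law of an observation with mean $\delta v$ and adversary $w_v$. The probability $Z\in[1-\varepsilon,1]$ that it is visible does not depend on $v$. Let $D_0$ be the law of an observation with mean $0$ and $w\equiv Z$.

For a query $f$, put $\Delta(v)=\mathbb E_0[f(x)K(t_v(x))]$. We show that $\Delta(v)$ accounts for nearly all of the difference between $D_v$ and $D_0$, and then that it is rarely large.

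**Lemma 4.2.** $\big|\mathbb E_{D_v}f-\mathbb E_{D_0}f-\Delta(v)\big|\le\kappa_0\big(Ck/(s\sqrt d)\big)^k$.

*Proof.* Let $F_v=w_v\,e^{\delta\langle v,x\rangle-\delta^2/2}$. Both laws give $\perp$ the same mass, so $\mathbb E_{D_v}f-\mathbb E_{D_0}f=\mathbb E_0[f\cdot(F_v-\mathbb E_0F_v)]$. The left side of the lemma is thus at most $2\,\mathbb E_0|F_v-F(t_v)|$.

When $|U|\le s$, we have $F_v=F(t_v)$. Otherwise $|F_v-F(t_v)|\le|e^{\delta\langle v,x\rangle}-e^{\delta t_v}|$. By Cauchy–Schwarz,
$$\mathbb E_0|F_v-F(t_v)|\le3\delta e^{\delta^2}\,\mathbb P_0(|U|>s)^{1/2}.$$
Now $U=t_v\cdot(1-\|x\|/\sqrt{d-3})$, and the two factors are independent. Their $L^{2k}$ norms are $O(\sqrt k)$ and $O(\sqrt{k/d})$, the second by Gaussian concentration. Markov's inequality applied to $U^{2k}$ completes the proof. $\blacksquare$

**Lemma 4.3.** For uniform $v$, we have $|\Delta(v)|\le\kappa_0\big(C(k+\log q)/d\big)^{k/2}$ with probability at least $1-1/(20q)$.

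*Proof.* Let $\bar f(\omega)=\mathbb E_0[f(x)\mid x/\|x\|=\omega]$, so that $|\bar f|\le1$. Then $\Delta$ is the image of $\bar f$ under the kernel $K(\sqrt{d-3}\,\langle v,\omega\rangle)$. By Fact 2.2, the harmonic components $\Delta_j$ vanish for $j<k$, and
$$\|\Delta_j\|_2\le\kappa_0(2j/d)^{j/2},\qquad\Big\|\sum_{j>J}\Delta_j\Big\|_2\le\kappa_0(2J/d)^{J/2}.$$

Put $\ell=\lceil\log q\rceil+3$, $J=k+\ell$ and $\alpha=2e^2(J+\ell)/d$. If $\alpha>1/4$, the claim follows from $|\Delta|\le\kappa_0$. Assume $\alpha\le1/4$.

For $k\le j\le J$, apply Fact 2.1 with $r=2+\ell/j$ to get
$$\|\Delta_j\|_r\le\kappa_0\big(2(j+\ell)/d\big)^{j/2}\le e^{-j}\kappa_0\alpha^{j/2}.$$
Hence $\mathbb P(|\Delta_j|>\kappa_0\alpha^{j/2})\le e^{-jr}=e^{-2j-\ell}$. By Chebyshev's inequality, $|\sum_{j>J}\Delta_j|$ exceeds $\kappa_0\alpha^{J/2}$ with probability at most $e^{-2J}$. These probabilities sum to at most $e^{-\ell}\le1/(20q)$. Outside these events, $|\Delta|\le3\kappa_0\alpha^{k/2}$. $\blacksquare$

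Suppose now that $\tau$ exceeds the sum of the bounds in the two lemmas. Draw $v$ uniformly and run the algorithm on $D_v$. Let the oracle answer $\mathbb E_{D_0}f$ whenever that answer is permitted, and $\mathbb E_{D_v}f$ otherwise.

Fix the algorithm's coins, and consider its run on $D_0$ with exact answers. By a union bound over the queries of that run, the run on $D_v$ coincides with it with probability at least $19/20$ over $v$.

A tester therefore reports $\mu=0$ on $D_v$ with probability at least $\frac23-\frac1{20}>\frac13$, which is a contradiction. An estimator succeeds only if $\langle\widehat\mu,v\rangle>0$. This has probability at most $\frac12$ for an output independent of $v$. The estimator thus succeeds with probability at most $\frac12+\frac1{20}<\frac23$, again a contradiction. $\blacksquare$

## 5 Efficient Mean Estimation: Proof of Theorem 1.5

The algorithm takes an integer $k\ge1$ and a number $\eta\in(0,1/2]$ such that
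$$\Lambda_k((1-\eta)\delta)\ge(1+\eta)L.\tag{5}$$
For fixed $\varepsilon,\delta$ and any $k\ge k^*$, such an $\eta$ exists by (3) and continuity. Alternatively, for a given $\eta$, apply Theorem 1.3 to the parameters $(1+\eta)L$ and $(1-\eta)\delta$. This shows that (5) holds for a $k\ge2$ of the size stated in Theorem 1.5. It therefore suffices to prove (2) under (5) for $k\ge2$.

### 5.1 Structural Lemma

Let $H_t(x)$ be the symmetric Hermite tensor, defined by $\langle H_t(x),v^{\otimes t}\rangle=h_t(\langle v,x\rangle)$ for unit $v$. Flatten it to a $d\times d^{t-1}$ matrix. Place these matrices side by side, for $t=1,\dots,k$, to form $M(x)\in\mathbb R^{d\times d'}$ with $d'\le kd^{k-1}$. Orthogonality of Hermite polynomials gives
$$\mathbb E_0M(x)=0,\qquad\mathbb E_0\langle M(x),Y\rangle^2\le\|Y\|_F^2\quad\text{for all }Y\in\mathbb R^{d\times d'}.\tag{6}$$
Set $\xi=\frac12\eta\,\varepsilon\, e^{-7L}5^{-3k/2}$.

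**Proposition 5.1 (Structural result).** Assume (5). Let $Q\in\mathcal Q_L(\mu)$ with $\|\mu\|\le r_0$, and put $\bar M=\mathbb E_QM(x)$. Let $\widehat S$ be symmetric with $\|\widehat S-\bar M\bar M^\top\|\le\xi^2/4$. Let $V$ be the span of its eigenvectors with eigenvalues above $\xi^2/2$. Then
$$\|\bar M\|_F\le\kappa,\qquad\dim V\le4\kappa^2/\xi^2=e^{O(k+L)}/\eta^2,\qquad\|\Pi_{V^\perp}\mu\|<(1-\eta)\delta .$$

*Proof.* By (6), Cauchy–Schwarz and Lemma 2.3, we have $\langle\bar M,Y\rangle\le\kappa\|Y\|_F$ for all $Y$. This gives the first bound. By Weyl's inequality, $\bar M\bar M^\top$ has at least $\dim V$ eigenvalues above $\xi^2/4$. Taking the trace gives the second bound.

Suppose $\rho=\|\Pi_{V^\perp}\mu\|\ge(1-\eta)\delta$, and let $v=\Pi_{V^\perp}\mu/\rho$. The law $A$ of $\langle v,x\rangle$ under $Q$ belongs to $\mathcal Q_L(\rho)$. By (5) and Proposition 3.1(d), some $p\in\mathcal P_k^\phi$ has $\mathbb E_\rho p_+\ge e^{(1+\eta)L}\mathbb E_\rho p_-$. Since $1-e^{-\eta L}\ge\eta\varepsilon$,
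$$\mathbb E_Ap\ge e^{-L}\mathbb E_\rho p_+-\mathbb E_\rho p_-\ge\tfrac12\eta\,\varepsilon\, e^{-L}\,\mathbb E_\rho|p| .$$
With $\ell=e^{\rho x-\rho^2/2}$, Hölder's inequality and Fact 2.1 give
$$1=\mathbb E_0p^2\le(\mathbb E_\rho|p|)^{1/2}(\mathbb E_0p^6)^{1/4}(\mathbb E_0\ell^{-2})^{1/4}\le(\mathbb E_\rho|p|)^{1/2}\,5^{3k/4}e^{3\rho^2/4}.$$
Since $\rho^2\le4L$, we obtain $\mathbb E_Ap\ge\xi$. Expanding $p$ in the Hermite basis yields
$$\|\bar M^\top v\|^2\ge\sum_{t=1}^k(\mathbb E_Ah_t)^2\ge\xi^2 .$$
But $v\perp V$ implies $\|\bar M^\top v\|^2\le\xi^2/2+\xi^2/4$, a contradiction. $\blacksquare$

### 5.2 Algorithm Description

Each step that uses data draws fresh visible samples.

> **Algorithm 1.**
> 1. Let $\theta_0$ be the mean of $Ce^Ld/\varepsilon^2$ samples. Subtract $\theta_0$ from all later samples.
> 2. Average $M(x)$ over two independent batches to obtain $\widehat M$ and $\widehat M'$. Let $\widehat S$ be the symmetric part of $\widehat M\widehat M'^\top$.
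> 3. Let $V$ be the span of the eigenvectors of $\widehat S$ with eigenvalues above $\xi^2/2$.
> 4. Run the procedure of Lemma 5.2 on samples projected to $V$, with accuracy $\beta=\sqrt\eta\,\delta/3$. Call its output $\theta$.
> 5. Return $\widehat\mu=\theta_0+\theta$.

### 5.3 A Spectral Subroutine

**Lemma 5.2.** Let $Q\in\mathcal Q_L(\mu)$ on $\mathbb R^D$ with $\|\mu\|\le r_0$, and let $\beta>0$. Put $m=\lceil C(1+L+L^2/\beta^2)\rceil$ and $N=\binom{D+m}m$. Given $n=O(9^mN^2e^{2L}/\varepsilon^2)$ samples from $Q$, one can compute in time $\mathrm{poly}(n)$ a point $\theta$ such that $\|\theta-\mu\|\le\beta$ with probability $0.99$.

*Proof.* Write $\widehat{\mathbb E}$ for the empirical average. Start with $\theta=0$ and $r=r_0$. While $r>\beta$, do the following.

1. Among polynomials of degree at most $m$ with $\mathbb E_\theta f^2=1$, find one that minimizes $\widehat{\mathbb E}f^2$. This is an $N\times N$ eigenvector problem.
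2. Put $y=\mathbb E_\theta[(x-\theta)f^2]/(2\sqrt m)$. Replace $\theta$ by $\theta-ry/2$, and then replace $r$ by $r/\sqrt2$.

There are $O(\log m)$ iterations, because $r_0\le2L$.

*Concentration.* Let $h(x)\in\mathbb R^N$ list an orthonormal basis, under $\mathcal N(\mu,I)$, of the polynomials of degree at most $m$. Let $Z=\mathbb E_\mu w$. Then $e^{-L}I\preceq Z\,\mathbb E_Qhh^\top\preceq I$. By Fact 2.1,
$$\mathbb E\big\|Z(\widehat{\mathbb E}hh^\top-\mathbb E_Qhh^\top)\big\|_F^2\le\mathbb E_\mu\|h\|^4/n\le9^mN^2/n .$$
With probability $0.99$, this error has norm at most $\varepsilon e^{-L}$. On that event,
$$e^{-2L}\,\mathbb E_\mu f^2\le Z\,\widehat{\mathbb E}f^2\le e^L\,\mathbb E_\mu f^2\qquad\text{whenever }\deg f\le m.\tag{7}$$

*Contraction.* We show that under (7), each iteration preserves $\|\mu-\theta\|\le r$. Put $z=\mu-\theta$ and $s=\|z\|\le r$.

For a unit vector $v$, Gaussian integration by parts gives $\mathbb E_\theta[\langle v,x-\theta\rangle f^2]=2\,\mathbb E_\theta[f\,\partial_vf]$. This is at most $2\sqrt m$, since $\mathbb E_\theta\|\nabla f\|^2\le m$. Hence $\|y\|\le1$.

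The reflection $x\mapsto s-x$ exchanges $\mathcal N(0,1)$ and $\mathcal N(s,1)$. So there is a polynomial $f_0$ of degree at most $m$, depending only on the coordinate along $z$, with $\mathbb E_\theta f_0^2=1$ and $\mathbb E_\mu f_0^2=1/B_m(s)$. Minimality of $f$ and (7) give $\mathbb E_\mu f^2\le e^{3L}/B_m(s)$. On the other hand, Jensen's inequality gives
$$\mathbb E_\mu f^2=\mathbb E_\theta\big[f^2e^{\langle z,x-\theta\rangle-s^2/2}\big]\ge e^{2\sqrt m\langle z,y\rangle-s^2/2}.$$
Combining these bounds with Lemma 3.3,
$$-\langle z,y\rangle\ge s-10sm^{-2/3}-\frac{9s^2+3L}{2\sqrt m}\ge s-\frac r4 .$$
The last step uses $s\le r\le2\sqrt L$, $r>\beta$, and the choice of $m$. The new squared error is therefore
$$\|z+ry/2\|^2\le s^2-r(s-r/4)+r^2/4=(s-r/2)^2+r^2/4\le r^2/2 .\qquad\blacksquare$$

### 5.4 Proof of Correctness

The following estimate is proved in Appendix A.

**Lemma 5.3 (Gram matrix concentration).** Let $k\ge2$, and let $Q\in\mathcal Q_L(\mu)$ with $\|\mu\|\le r_0$. Batches of size $e^{O(k+L)}d^{k/2}\log^2(2d)/(\eta^4\varepsilon^2)$ suffice for $\|\widehat S-\bar M\bar M^\top\|\le\xi^2/4$ to hold with probability $0.99$.

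**Error analysis.** We have $\mathbb E_Q\|x-\mu\|^2\le e^Ld$. By Markov's inequality and Lemma 2.3, Step 1 gives $\|\theta_0-\mu\|\le r_0$ with probability $0.99$. Lemma 5.3, Proposition 5.1 and Lemma 5.2 then apply to the recentered data. With probability at least $0.97$,
$$\|\widehat\mu-\mu\|^2\le(1-\eta)^2\delta^2+\eta\delta^2/9\le(1-\eta)\delta^2 .$$

**Testing.** Suppose $\|\mu\|=\delta$. The last bound implies that $\widehat\mu\ne0$, and that the projection of $\mu$ onto the line spanned by $\widehat\mu$ has length at least $\sqrt\eta\,\delta=3\beta$. If $\mu=0$, that projection is zero. Estimate it to accuracy $\beta$ by running Step 1 and Lemma 5.2 on this line with fresh samples. Report $\mu\neq0$ exactly when $\widehat\mu\neq0$ and the estimate has length greater than $\beta$.

**Complexity.** Condition (5) implies $k\ge k^*$, so $\gamma^2=O(k+L)$ by Theorem 1.3. In Lemma 5.2 we therefore have $m=O((k+L)/\eta)$ and $D\le e^{O(k+L)}/\eta^2$. Since $N\le(D+1)^m$, this step uses $\varepsilon^{-2}e^{O((k+L)^2/\eta^2)}$ samples. Steps 1 and 2 give the first term of (2).

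With probability $0.99$, collecting the required visible samples takes at most $100e^L$ times as many observations. Evaluating $M(x)$ takes $d^k\,\mathrm{poly}(k)$ operations, so every step runs in time $\mathrm{poly}(n)$. $\blacksquare$

## 6 Conclusions

At fixed $\varepsilon$ and $\delta$, the integer $k^*\approx\gamma^2/8$ determines the optimal SQ tolerance, apart from a discrete set of contamination rates. It also gives the sample exponent of a spectral estimator, which matches the low-degree lower bound. The lower bounds concern these restricted models of computation.

Our lower bounds allow $\gamma$ to grow polynomially with $d$. The additive term in (2) limits the sharp constant in the algorithm to $\gamma^2=o(\log d)$. Beyond that range, for $\delta\le\varepsilon$, running Step 1 and then Lemma 5.2 in all of $\mathbb R^d$ uses $\varepsilon^{-2}(2d)^{O(\gamma^2)}$ samples and sample-polynomial time. We do not know whether the constant $1/16$ can be attained there.

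## Appendix A. Omitted Details from Section 5

We use the following bound [Tro16, Thm. I]. If $X=\sum_iX_i$ is a sum of independent centered $d_1\times d_2$ matrices, then
$$\mathbb E\|X\|^2\le C\log^2(d_1+d_2)\Big(\|\mathbb EXX^\top\|+\|\mathbb EX^\top X\|+\mathbb E\max_i\|X_i\|^2\Big).$$

*Proof of Lemma 5.3.* Let $n$ be the batch size, and put $C_1=(1+\kappa)4^k$. Let $F$ be a polynomial map of degree at most $k$, and let $r\ge2$. Cauchy–Schwarz, Lemma 2.3 and Fact 2.1 give
$$(\mathbb E_Q\|F\|^r)^{2/r}\le(1+\kappa)(\mathbb E_0\|F\|^{2r})^{1/r}\le C_1(r/2)^k\,\mathbb E_0\|F\|^2.\tag{8}$$

Fix $B\in\mathbb R^{d'\times b}$ with $b\le d'$, and let $Y=M(x)B$. By (6) and (8),
$$\|\mathbb E_QYY^\top\|\le C_1\|B\|_F^2,\qquad\|\mathbb E_QY^\top Y\|\le C_1d\|B\|^2 .$$
Bounding a maximum by a sum of $r$-th powers also gives
$$\mathbb E\max_{i\le n}\|Y_i-\mathbb E_QY\|^2\le4n^{2/r}C_1(r/2)^k\,d\,\|B\|_F^2 .$$
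Choose $r=6$ if $k\ge3$, and $r=2\log n$ if $k=2$. In both cases our batch size ensures $n^{2/r}(r/2)^kd\le n$.

Write $E=\widehat M-\bar M$ and $E'=\widehat M'-\bar M$. The matrix inequality yields
$$\mathbb E\|EB\|^2\le\frac{C_2}n\big(d\|B\|^2+\|B\|_F^2\big),\qquad C_2=e^{O(k+L)}\log^2(2d),\tag{9}$$
and the same bound holds for $E'$. Taking $B=I_{d'}$ gives $\mathbb E\|\widehat M'\|^2\le2\kappa^2+4C_2d'/n$.

Now
$$\widehat M\widehat M'^\top-\bar M\bar M^\top=E\widehat M'^\top+(E'\bar M^\top)^\top .$$
Apply (9) conditionally with $B=\widehat M'^\top$, and again with $B=\bar M^\top$. Both matrices have rank at most $d$, so $\|B\|_F^2\le d\|B\|^2$. Hence
$$\mathbb E\|\widehat S-\bar M\bar M^\top\|^2\le C\left(\frac{C_2\,d\,\kappa^2}n+\frac{C_2^2\,k\,d^k}{n^2}\right).$$
For the stated batch size this is at most $\xi^4/1600$. Markov's inequality completes the proof. $\blacksquare$

## Appendix B. SQ Upper Bound: Proof of Theorem 1.4(c)

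In this appendix $d$ is large, and constants may depend on $\varepsilon$, $\delta$ and the bound on $\|\mu\|$. Take $k=k^*$ and an $\eta$ that satisfies (5).

Let $g$ be a polynomial of bounded degree with $\mathbb E_0g^2=O(1)$. The density of $Q$ with respect to $\mathcal N(0,I)$ has bounded $L^2$ norm. As in (8), it follows that $\|g\|_{L^r(Q)}\le r^{O(1)}$ for $r\ge2$. Taking $r$ of order $\log d$ shows that clipping $g$ to $[-T,T]$ changes $\mathbb E_Qg$ by at most $d^{-k}$, for some $T=\mathrm{polylog}(d)$.

Query the clipped function divided by $T$, with value zero at $\perp$. Also query the indicator that the observation is visible. The ratio of the answers, multiplied by $T$, estimates $\mathbb E_Qg$ within $O(T\tau)+d^{-k}$. So for any fixed $c>0$, tolerance $d^{-k/2}/\mathrm{polylog}(d)$ gives accuracy $c\,d^{-k/2}$.

The vector $\mathbb E_Qx$ and the matrix $\bar M$ have $O(d^k)$ entries of this form. Both can therefore be estimated within an arbitrarily small constant in Euclidean norm. This implements Step 1, and it implements Step 2 with $\widehat S=\widehat M\widehat M^\top$. Proposition 5.1 holds for every $k\ge1$.

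The subspace $V$ has bounded dimension. Estimating the boundedly many moments of degree at most $2m$ on $V$ to a small constant accuracy gives a linear functional $\widehat{\mathbb E}$ that satisfies (7). The iteration in Lemma 5.2 uses nothing else about the data. The final step of the test is implemented in the same way. $\blacksquare$

## Appendix C. Hardness for Low-Degree Tests

The following bound is the usual likelihood-ratio computation (see [BBH+21]), applied at the critical degree.

**Theorem C.1.** Suppose $k=k^*\ge2$. There are observation laws $D_0$ with underlying mean $0$, and $D_v$ with underlying mean $\delta v$ for $v\in S^{d-1}$, that have the following property. Let $g$ be a sum of functions in $L^2(D_0^{\otimes n})$, each depending on at most $\ell$ of the $n$ observations. This includes all polynomials of degree at most $\ell$. If
$$n\le\frac{(1-\varepsilon)^6}{18\,\varepsilon^2}\left(\frac d{k\ell}\right)^{k/2},$$
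then, for uniform $v$,
$$\big|\mathbb E_v\mathbb E_{D_v^{\otimes n}}g-\mathbb E_{D_0^{\otimes n}}g\big|\le\big(\mathrm{Var}_{D_0^{\otimes n}}g\big)^{1/2}.$$

*Proof.* Let $w$ produce a law $A\in\mathcal Q_L(\delta)$ that matches $k-1$ moments, and let $Z=\mathbb E_\delta w$. Define $D_v$ using the adversary $w(\langle v,x\rangle)$, and define $D_0$ using the constant adversary $Z$.

Since the first moment matches, Lemma 2.3 gives $\delta\le r_0$. The same lemma then gives $A/\phi=1+\sum_{t\ge k}c_th_t$ with $\sum_tc_t^2\le\kappa^2$. The functions $R_v=dD_v/dD_0-1$ vanish at $\perp$ and satisfy
$$|\langle R_v,R_{v'}\rangle_{D_0}|=Z\Big|\sum_{t\ge k}c_t^2\langle v,v'\rangle^t\Big|\le\kappa^2|\langle v,v'\rangle|^k .$$

Expand $\mathbb E_v\prod_i(1+R_v(x_i))-1$ into orthogonal terms indexed by nonempty subsets of the observations. Only subsets of size at most $\ell$ correlate with $g$. Using $\mathbb E|\langle v,v'\rangle|^r\le(r/d)^{r/2}$ for $r\ge2$, the total squared norm of these terms is
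$$\sum_{j=1}^\ell\binom nj\,\mathbb E_{v,v'}\langle R_v,R_{v'}\rangle^j\le\sum_{j\ge1}\Big(n\kappa^2(k\ell/d)^{k/2}\Big)^j\le\sum_{j\ge1}2^{-j}=1 .$$
Cauchy–Schwarz gives the claim. $\blacksquare$

This is also evidence for the hardness of estimation. Outside the exceptional set of Theorem 1.4(b), continuity gives $k^*(\varepsilon,\delta')=k^*(\varepsilon,\delta)$ for some $\delta'>\delta$. An estimator with error less than $\delta$ then yields a test at separation $\delta'$, by the reduction in Section 5.4. When $k^*\le2$, the exponent in Theorem 1.5 is optimal for estimation even without missing data.
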